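# On Learning Automata of Bounded Co-lex Width with Almost Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard active learners for regular languages separate every pair of states, and their query bounds are quadratic in the number of states. We show that, up to a logarithmic factor, one of the two factors can be replaced by the co-lexicographic width, a parameter from compressed indexing that equals one on Wheeler automata. Suppose that the target is accepted by a possibly incomplete DFA with $m$ transitions and width $p$, and that counterexamples have length at most $\ell$. Our learner identifies it in polynomial time with $\mathcal O(pm\log(m+\ell))$ membership and equivalence queries. It can compare letters but is not given the alphabet, $m$ or $p$. Its hypotheses are DFAs of unrestricted width. For Wheeler languages, a second learner uses only Wheeler hypotheses and returns the minimum Wheeler DFA, with $m$ transitions, after $\mathcal O(m\log(m+\ell))$ queries. Over three letters, the general bound is optimal up to polylogarithmic factors at every width, among learners whose hypotheses are DFAs of polynomial size.

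**Keywords**

Active Learning, Query Complexity, Incomplete Automata, Wheeler Languages, Co-lexicographic Width

## 1. Introduction

In active automata learning, an algorithm identifies a regular language by asking a teacher membership and equivalence queries. This is the Minimally Adequate Teacher (MAT) framework of Angluin's $L^*$ algorithm [1]. When the target is a black-box system, each query is paid for with experiments, so the number of queries limits the size of the systems that can be learned [2].

For a target with $n$ states over $\sigma$ letters and counterexamples of length at most $\ell$, Rivest and Schapire [3] obtained a learner with $\mathcal O(\sigma n^2+n\log\ell)$ queries. The later algorithms TTT [4] and $L^\#$ [5] have the same bound. The trade-offs of Balcázar et al. [6] and Kruger et al. [7] show that the quadratic term is needed in the worst case when equivalence queries are few.

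Recent work has turned to incomplete automata. Fernando, Rubin and Gopinath [8] exploit prefix queries. Gentilini [9] shows that a standard teacher suffices to learn an incomplete DFA and its alphabet, within $\mathcal O(\sigma n^2)$ iterations. She proposes extending such learners to classes whose automata cannot be completed, above all Wheeler automata [10, 11]. The states of a Wheeler automaton are totally ordered by the co-lexicographic (co-lex) order of the words reaching them. In an arbitrary DFA this order is partial. Its width $p$, which lies between $1$ and $n$, governs the cost of indexing and compressing the automaton [12, 13].

Small width does not rescue the classical approach. Consider $\{x\#x\mid x\in\{0,1\}^h\}$ and let $N=2^h$. The prefix tree of this language is a Wheeler automaton with $\mathcal O(N\log N)$ transitions. To separate two words $x,y\in\{0,1\}^h$ by a suffix, one must know the label of $x\#y$ or of $y\#x$. The learners in [1, 3, 4, 5, 9] observe such a separation for every pair of states, so they ask at least $\binom N2$ queries.

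We prove that the width nevertheless determines the query complexity of learning.

- One polynomial-time learner identifies every regular language with $\mathcal O(pm\log(m+\ell))$ queries, where $m$ and $p$ are the number of transitions and the width of *any* DFA for the language (Theorem 7). The hypotheses are DFAs of unrestricted width.
- Wheeler languages can be learned with Wheeler hypotheses and $\mathcal O(m\log(m+\ell))$ queries, where $m$ refers to the minimum Wheeler DFA (Theorem 10). This settles the problem raised in [9] for Wheeler languages.
- Over three letters, learning DFAs with at most $n$ states and width at most $p$ takes $pn/(\log n)^{\mathcal O(1)}$ queries if hypotheses are DFAs of polynomial size. This holds for all $1\le p\le n$, even for randomized learners (Theorem 11 and Corollary 12).

The upper bound is almost linear for bounded width. It gives no improvement on [3] when $p$ is of order $n$.

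Our learner classifies transitions, and obtains states by gluing their endpoints. A transition is compared only with $\mathcal O(p)$ of its co-lex neighbours, so it may be learned many times over. The main step of the analysis shows that these repetitions cost only a constant factor in total. We take from [9] the idea of creating a transition only when a counterexample shows that it exists. We also use the binary search of [3] and the discrimination trees of Kearns and Vazirani [14].

Section 2 fixes the notation. Section 3 presents the learner and Section 4 analyses it. Section 5 treats Wheeler hypotheses, Section 6 proves the lower bound, and Section 7 lists open problems.

## 2. Preliminaries

Let $\Sigma$ be a finite, totally ordered alphabet. We write $\epsilon$ for the empty word and $\mathsf{Prefs}(L)$ for the set of prefixes of words in $L$. The *co-lex order* $\prec$ on $\Sigma^*$ has least element $\epsilon$, and $ua\prec vb$ holds iff $a<b$, or $a=b$ and $u\prec v$. An *initial segment* is a set of words closed downwards under $\prec$. Logarithms are in base 2.

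Our DFAs have partial transition functions, and unreachable states are discarded. A DFA with $m$ transitions therefore has at most $m+1$ states. For a state $q$, let $I_q$ be the set of words leading to $q$. For a transition $e=q\xrightarrow{a}q'$, let $I_e=I_qa$. Each nonempty word that the DFA reads lies in exactly one set $I_e$.

Write $q<q'$ if every word of $I_q$ precedes every word of $I_{q'}$. The *width* of the DFA is the largest number of pairwise incomparable states [13].

A *Wheeler DFA* has a total order on its states in which the initial state is least and has no incoming transition. Moreover, any two transitions $q_1\xrightarrow{a}q_1'$ and $q_2\xrightarrow{b}q_2'$ satisfy:

- (W1) if $a<b$, then $q_1'<q_2'$;
- (W2) if $a=b$ and $q_1<q_2$, then $q_1'\le q_2'$.

As in [11], every state must be able to reach a final state. We also admit the one-state automaton for the empty language. A language accepted by a Wheeler DFA is a *Wheeler language*. We use two facts from [11]. First, if a Wheeler DFA reads $x$ and $y$, and $x\preceq y$, then the state reached by $x$ is at most the state reached by $y$. In particular, its width is one. Second, each Wheeler language has a unique Wheeler DFA with the minimum number of states, up to isomorphism.

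Throughout, $L$ is the target language. A membership query $\mathsf{MQ}(w)$ returns $1$ if $w\in L$ and $0$ otherwise. An equivalence query $\mathsf{EQ}(\mathcal A)$ on a DFA $\mathcal A$ returns *yes* if $L(\mathcal A)=L$, and otherwise an arbitrary word on which the two languages differ. Learning ends with the answer *yes*. We let $\ell\ge2$ bound the length of the counterexamples, and assume $m\ge1$ in asymptotic bounds. Our learners discover letters in counterexamples and compare two letters in unit time.

A set $S\subseteq\Sigma^*$ *divides* a transition $e$ if $I_e$ has a word in $S$ and a word outside $S$. We need only the following property of the width. It is a version for transitions of the interval view of co-lex orders in [15].

**Lemma 1.** *In a DFA of width $p$, an initial segment divides at most $p$ transitions.*

*Proof.* Suppose that the initial segment $S$ divides two distinct transitions, leaving $q$ on $a$ and $q'$ on $b$. Choose $u,u'\in I_q$ and $v,v'\in I_{q'}$ with $ua,vb\in S$ and $u'a,v'b\notin S$. Then $ua\prec v'b$ and $vb\prec u'a$. Hence $a=b$, $u\prec v'$ and $v\prec u'$. Determinism gives $q\neq q'$, and the two inequalities show that $q$ and $q'$ are incomparable. So the divided transitions leave distinct, pairwise incomparable states. □

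## 3. Active Learning by Local Comparison of Transitions

The learner keeps a finite prefix-closed set $T\ni\epsilon$ such that $T^+=T\setminus\{\epsilon\}$ is contained in $\mathsf{Prefs}(L)$. A word $ua\in T^+$ stands for the last transition taken in reading it, and we call $u$ its *source*. The value $\mathsf{MQ}(x)$ is requested once, when $x$ enters $T$.

Let $P$ be a partition of $T$ with a representative $\mathrm{rep}(C)$ in each class $C$, where $\epsilon$ represents its own class. The hypothesis $\mathcal A(T,P)$ has the classes as states. The class of $\epsilon$ is initial, and $C$ is final iff $\mathrm{rep}(C)\in L$. If $ua\in T$ for some $u\in C$, we choose one such $u$ and add a transition on $a$ from $C$ to the class of $ua$. Otherwise $C$ has no transition on $a$.

The partition is derived from three structures.

**Blocks.** The set $\Sigma^*$ is partitioned into *regions*, of which there is initially one. The words of $T^+$ in a region form a *block*. An integer parameter $K\ge1$ controls the size of the blocks.

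**Cells.** For each block $B$ and each letter $a$ that ends a word of $B$, there is a binary tree whose inner nodes are labelled by words. To *sift* a word $u$, start at the root and, at a node labelled $z$, move to child number $\mathsf{MQ}(uz)$. Each $ua\in B$ is stored in the leaf reached by sifting its source $u$. The words in a leaf form a *cell*. The learner conjectures that they stand for the same transition.

**The gluing graph.** The undirected graph $\Gamma$ has vertex set $T$. For any two distinct words $ua,va$ in a cell, it has the edges $\{u,v\}$ and $\{ua,va\}$. The classes of $P$ are the connected components of $\Gamma$. Representatives other than $\epsilon$ are arbitrary.

**Algorithm 1: Width_Learn($K$)**

```
1  T ← {ε}; create the single region Σ*
2  while true do
3      P ← connected components of Γ;  A ← A(T, P)
4      if EQ(A) = yes then return A
5      run ProcessCEX on the counterexample
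6      if it returns a missing word ua then
7          Insert(ua)
8          if the block B of ua has 2K words then Cut(B)
9      else                      // it returns a conflict (x, y, z)
10         Split(x, y, z)
```

### 3.1. Counterexample Processing

A *missing word* is a word $\mathrm{rep}(C)a\in\mathsf{Prefs}(L)$ such that $C$ has no transition on $a$. A *conflict* is a triple $(x,y,z)$ with $x,y$ in the same class of $P$ and $\mathsf{MQ}(xz)\ne\mathsf{MQ}(yz)$.

We repeatedly use the following observation. In a sequence of bits whose two ends differ, binary search finds two consecutive bits that differ, inspecting logarithmically many of them. The proof of the next lemma defines ProcessCEX.

**Lemma 2 (CEX Processing).** *For any partition $P$ of $T$, a counterexample to $\mathcal A(T,P)$ yields a missing word or a conflict after $\mathcal O(\log\ell)$ membership queries.*

*Proof.* Let $w=w_1\cdots w_h$ be the counterexample. Let $C_0,\dots,C_k$ be the run of the hypothesis on the longest prefix of $w$ that it reads. Put
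$$\beta_i=\mathsf{MQ}(\mathrm{rep}(C_i)\,w_{i+1}\cdots w_h),\qquad 0\le i\le k.$$
If $k<h$ and $\beta_k=1$, then $\mathrm{rep}(C_k)w_{k+1}$ is a missing word.

In all other cases $\beta_k$ is the verdict of the hypothesis on $w$, so it differs from $\beta_0=\mathsf{MQ}(w)$. Binary search finds $i$ with $\beta_i\ne\beta_{i+1}$. Let $a=w_{i+1}$ and $z=w_{i+2}\cdots w_h$. Let $u\in C_i$ be the word chosen to define the transition on $a$, so that $ua\in C_{i+1}$. If $\mathsf{MQ}(uaz)\ne\beta_i$, then $(\mathrm{rep}(C_i),u,az)$ is a conflict. Otherwise $(ua,\mathrm{rep}(C_{i+1}),z)$ is a conflict. □

The three update procedures are as follows.

**Insert($ua$).** Add $ua$ to $T$. If its block has a tree for $a$, sift $u$ and store $ua$ in the leaf reached. Otherwise create a tree with the single leaf $\{ua\}$.

**Cut($B$).** Let $x$ be the $K$-th smallest word of $B$, and let $S=\{y\mid y\preceq x\}$. Replace the region $R$ of $B$ by $R\cap S$ and $R\setminus S$. Each new block receives a copy of the trees of $B$, restricted to its own words. In these copies, delete the subtrees that store no word and bypass the inner nodes left with one child. No query is needed.

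**Split($x,y,z$).** Take a simple path from $x$ to $y$ in $\Gamma$. By binary search, find adjacent vertices $x',y'$ on it with $\mathsf{MQ}(x'z)\ne\mathsf{MQ}(y'z)$. Some cell contains words $ua,va$ such that $\{x',y'\}$ is $\{u,v\}$ or $\{ua,va\}$. Put $z'=z$ in the first case and $z'=az$ in the second, so that $\mathsf{MQ}(uz')\ne\mathsf{MQ}(vz')$. Turn the leaf of this cell into an inner node labelled $z'$. Distribute its words between two new leaves, with one query per source.

**Example 3.** Take the language $(ab)^*c^*$, which is also the example in [9], and let $K$ be large enough that no cut occurs.

The counterexamples $ab$, $ab$ and $abab$ insert $a$, $ab$ and $aba$. The cell $\{a,aba\}$ glues $\epsilon$ to $ab$ and $a$ to $aba$, so the hypothesis accepts $(ab)^*$. The counterexamples $c$ and $cc$ then create the cell $\{c,cc\}$. This wrongly glues $\epsilon$ to $c$, and the hypothesis accepts $(ab+c)^*$.

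Suppose that the transition on $c$ is defined by the source $\epsilon$. The counterexample $cab$ gives the conflict $(c,\epsilon,ab)$, which splits this cell. Finally, the counterexample $ccc$ is inserted in the cell of $cc$. The components are now $\{\epsilon,ab\}$, $\{a,aba\}$ and $\{c,cc,ccc\}$, and the hypothesis is correct.

## 4. Correctness and Complexity

Algorithm 1 returns only a hypothesis approved by the teacher, so our task is to bound the length of its execution. We start with the properties that hold for every $K$.

**Lemma 4 (Invariants).** *At the start of every iteration:*

*(I) $T$ is prefix-closed and $T^+\subseteq\mathsf{Prefs}(L)$.*

*(II) Every cell is nonempty, and each word of $T^+$ is stored in the leaf reached by sifting its source.*

*(III) Every block has fewer than $2K$ words, and at least $K$ words once a cut has occurred.*

*Moreover, at most $2|T^+|$ iterations have been completed, and an iteration asks $\mathcal O(K+\log(|T|+\ell))$ membership queries.*

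*Proof.* The invariants hold initially. A missing word lies in $\mathsf{Prefs}(L)\setminus T$ and extends a word of $T$ by one letter, which gives (I). Insert and Split preserve (II) by construction. In particular, the two leaves created by Split receive $ua$ and $va$ respectively. Cut deletes empty leaves and only removes tests from the path of each stored word, so it also preserves (II). A block that reaches $2K$ words is halved at once, which gives (III).

Exactly $|T^+|$ iterations have called Insert. The number of cells never decreases, is at most $|T^+|$, and grows at each Split. So at most $|T^+|$ iterations have called Split.

By (II) and (III), trees have depth less than $2K$ and cells have fewer than $2K$ words. Sifting a word or distributing a cell thus takes $\mathcal O(K)$ queries. The two binary searches take $\mathcal O(\log(|T|+\ell))$ queries. □

It remains to bound $T$. The usual argument, that different states of the hypothesis are inequivalent, is not available. Even a single block may contain many words that stand for one transition of the target. However, each such repetition joins two components that really belong together, and this pays for it.

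**Lemma 5 (Size).** *Let $\mathcal D$ be a DFA for $L$ with $m$ transitions. Suppose that each set $S$ used by Cut divides at most $K/4$ transitions of $\mathcal D$. Then $|T^+|\le4m$ throughout the execution.*

*Proof.* A *bundle* is a nonempty set $B\cap I_e$, where $B$ is a block and $e$ is a transition of $\mathcal D$. By (I), the bundles partition $T^+$. The words of a bundle end with the same letter, and their sources reach the same state of $\mathcal D$. These sources sift to the same leaf, so by (II) each bundle lies within a cell.

Define the graph $\Gamma^*$ on $T$ in the same way as $\Gamma$, with bundles in place of cells. It is a subgraph of $\Gamma$. Each bundle contributes two cliques to it, one on its words and one on their sources. Let $b$ be the number of bundles and $c$ the number of components of $\Gamma^*$. We claim that
$$|T^+|\le 2b-c+1. \tag{1}$$
Initially both sides are $0$. Split changes neither side. The other operations fall into three cases.

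1. *Insert($ua$) creates a bundle.* The new vertex is isolated in $\Gamma^*$, so $b$ and $c$ both grow by one. Both sides of (1) grow by one.

2. *Insert($ua$) adds to an existing bundle*, containing $va$ say. Since $ua$ is a missing word, no word $u'$ in the $\Gamma$-component of $u$ had $u'a\in T$. So before the insertion, $u$ and $v$ were in different components of $\Gamma$, and hence of $\Gamma^*$. The insertion merges these two components of $\Gamma^*$ and attaches the new vertex to the component of $va$. Thus $b$ is unchanged and $c$ falls by one. Again both sides of (1) grow by one.

3. *Cut.* Each bundle that is broken in two increases $b$ by one and breaks two cliques in two. Breaking a clique creates at most one new component, since a single edge restores the lost connections. So $2b-c$ does not decrease, while $T^+$ is unchanged.

This proves (1). As $c\ge1$, we get $|T^+|\le2b$.

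Now $b$ is at most the number of pairs $(R,e)$ such that the region $R$ meets $I_e$. There are $m$ such pairs initially, and each cut adds at most $K/4$. By (III), at most $|T^+|/K$ cuts have occurred. Hence $b\le m+|T^+|/4$. Therefore $|T^+|\le2m+|T^+|/2$, that is, $|T^+|\le4m$. □

**Theorem 6.** *Let $L$ be accepted by a DFA with $m$ transitions and width $p$, and let $K\ge4p$. Then Width_Learn($K$) learns $L$ with at most $8m+1$ equivalence queries and $\mathcal O(m(K+\log(m+\ell)))$ membership queries. It runs in time polynomial in $m$ and $\ell$, and every hypothesis has at most $4m$ transitions.*

*Proof.* Cut uses initial segments, so Lemmas 1 and 5 give $|T^+|\le4m$. By Lemma 4, at most $8m$ iterations receive a counterexample, and the bound on membership queries follows. Distinct transitions of a hypothesis are defined by distinct words of $T^+$. Words in $T$ have length at most $4m$, and tree labels have length at most $\ell+1$. Each iteration therefore takes polynomial time. □

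If $p$ is known, the choice $K=4p$ gives $\mathcal O(pm+m\log(m+\ell))$ queries. A standard doubling schedule removes this knowledge and yields our main result.

**Theorem 7.** *There is a deterministic learner, given only the two oracles and the ability to compare letters, that returns the minimum possibly incomplete DFA of any regular language $L$. For every DFA accepting $L$, with $m$ transitions and width $p$, the learner asks*
$$\mathcal O(pm\log(m+\ell))$$
*queries in total and runs in time polynomial in $m$ and $\ell$.*

*Proof.* Proceed in rounds $j=0,1,2,\dots$. In round $j$, for each $i=0,\dots,j$, run Width_Learn($2^i$) from scratch for at most $2^{j-i}$ iterations. At the first *yes*, stop, minimize the hypothesis and remove its dead state, if it has a non-initial one.

Each run of round $j$ has $|T|\le2^j+1$. By Lemma 4, the round asks
$$\sum_{i=0}^{j}\mathcal O\big(2^{j-i}(2^i+j+\log\ell)\big)=\mathcal O\big(2^j(j+\log\ell)\big)$$
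queries. By Theorem 6, the learner stops no later than round $j^*=\lceil\log4p\rceil+\lceil\log(8m+1)\rceil$. We have $2^{j^*}=\mathcal O(pm)$ and $p\le m+1$. Summing over the rounds gives both bounds. □

The DFA in Theorem 7 appears only in the analysis. The learner therefore benefits from the best trade-off between size and width among all DFAs for $L$.

This also gives a bound for nondeterministic targets. If an NFA has $n$ states and co-lex width $p$, its powerset automaton has at most $2^p(n-p+1)-1$ states and width at most $2^p-1$ [12, 13]. Applying Theorem 7 to that automaton gives the following.

**Corollary 8.** *A language accepted by an NFA with $n$ states, $\sigma$ letters and co-lex width $p$ is learned with $\mathcal O(4^p\sigma n\,(p+\log(\sigma n+\ell)))$ queries.*

A learner that does not know the alphabet may not know a good order on it either. This costs at most a factor $\sigma$.

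**Theorem 9.** *There is a deterministic polynomial-time learner that only tests letters for equality and has the following guarantee. If $L$ has a DFA with $m$ transitions, using $\sigma$ letters, whose width is $p$ under some order of the alphabet, then it learns $L$ with $\mathcal O(\sigma pm\log(m+\ell))$ queries.*

*Proof.* Modify Algorithm 1 so that a block is cut when it reaches $3K$ words, with the following choice of $S$. Let $v$ be a longest word that is a suffix of more than $2K$ words of the block. These words are distributed among at most $\sigma+1$ sets, namely $\{v\}$ and the sets $\Sigma^*av$. Each set holds at most $2K$ of them. If one holds at least $K$, take it as $S$. Otherwise, add the sets to $S$ one at a time until it holds at least $K$.

Both new blocks have between $K$ and $2K$ words. So Lemma 4 holds with the upper bound $3K$ in (III), and Lemma 5 is unaffected.

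Under every order of the alphabet, each of the sets above is a co-lex interval, that is, a difference of two initial segments. By Lemma 1, $S$ divides at most $2(\sigma+1)p$ transitions. Lemma 5 therefore applies when $K\ge8(\sigma+1)p$. The schedule of Theorem 7 completes the proof, since $\sigma\le m$. □

## 5. Learning with Wheeler Hypotheses

Algorithm 1 may submit hypotheses that are not Wheeler, even for a Wheeler target. This can be avoided by requiring the classes of $P$ to be intervals.

**Theorem 10.** *Let $L$ be a Wheeler language for the given order on letters, and let its minimum Wheeler DFA $\mathcal W$ have $n$ states and $m$ transitions. A deterministic polynomial-time learner, not given $\Sigma$, $n$ or $m$, returns $\mathcal W$ after at most $m+n$ equivalence queries and $\mathcal O(m\log(m+\ell))$ membership queries. Every hypothesis is a Wheeler DFA with at most $n$ states and $m$ transitions.*

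*Proof.* The learner starts from $T=\{\epsilon\}$ and maintains $P$ directly. Besides invariant (I), it keeps the following:

- (a) Each class is an interval of $(T,\prec)$. One class is $\{\epsilon\}$, and within each other class all words have the same last letter.
- (b) The source of every word of $T^+$ is a representative.
- (c) If consecutive words $x\prec y$ of $T$ have the same last letter but lie in different classes, a word $z$ with $\mathsf{MQ}(xz)\ne\mathsf{MQ}(yz)$ is stored for them.

*Hypotheses.* Order the classes as intervals. The initial state is least and has no incoming transition. By (b), a transition from $C$ on $a$ leads to the class of $\mathrm{rep}(C)a$. So (W1) and (W2) follow from (a) and the definition of $\prec$. The learner submits $\mathcal A(T,P)$ without the states that cannot reach a final state, or the one-state automaton if its language is empty. This preserves the language and the axioms. It applies Lemma 2 to each counterexample.

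*A missing word $x=ua$.* Insert $x$ into $T$ and consider those of its immediate neighbours that end with $a$.

- If there is none, $x$ forms a new class and represents it.
- If there is one, or there are two in the same class, $x$ joins that class.
- If there are two in different classes, let $z$ be the word stored for them. Then $x$ joins the class of the neighbour with which it agrees on $z$. The word $z$ is stored for $x$ and the other neighbour.

A word lying between two words with the same last letter also ends with that letter, so (a) is preserved. The source $u$ is a representative, so (b) is preserved. Property (c) holds by construction.

*A conflict $(x,y,z)$.* Binary search over the words between $x$ and $y$ finds two consecutive words of their class that disagree on $z$. Divide the class there and store $z$. One part keeps the old representative, and the other receives an arbitrary one. All invariants are preserved.

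*Bounds.* Consecutive words in different classes reach different states of $\mathcal W$. This follows from (c) if they have the same last letter, from (W1) if their last letters differ, and from the condition on the initial state if one is $\epsilon$. The state reached is monotone in the word. Hence *any* two words in different classes reach different states, and there are at most $n$ classes.

By (b), distinct words of $T^+$ then end with distinct transitions of $\mathcal W$, so $|T^+|\le m$. There are thus at most $m$ missing words and $n-1$ conflicts, each costing $\mathcal O(\log(m+\ell))$ membership queries. The last hypothesis is a Wheeler DFA for $L$ with at most $n$ states, so it is isomorphic to $\mathcal W$. □

## 6. On the Optimality of the Number of Queries

We now show that the product of size and width is necessary. The learner may know all parameters and may divide its queries freely between the two oracles. It may also be randomized, but it must end with the answer *yes*.

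Our targets test whether two keys have the same value under a secret hash function. A small hypothesis must confuse two keys, which lets the teacher return an almost useless counterexample. This follows the principle of Angluin's approximate fingerprints [16].

**Theorem 11.** *There is a constant $\gamma>0$ with the following property. Let $s\ge n\ge2$ and $\gamma^{-1}\log s\le p\le\gamma n/\log^2s$. For every learner whose hypotheses are DFAs with at most $s$ states, there are a teacher and a target DFA over $\{0,1,\#\}$, with at most $n$ states and width at most $p$, for which the expected number of queries is at least $\gamma pn/\log^3s$.*

*Proof.* Let $r$ be the largest power of two with $2r\le p$. Put
$$t=\lceil\log(s+2)\rceil,\qquad \Lambda=\Big\lfloor\frac r{4t}\Big\rfloor,\qquad G=\Big\lfloor\frac{n}{Cr\log^2s}\Big\rfloor,$$
where $C$ is an absolute constant fixed below. For small enough $\gamma$, we have $\Lambda\ge2$ and $G\ge1$.

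*A family of permutations.* Choose independent uniform permutations $f_{j,b}$ of $\{1,\dots,2r\}$, for $1\le j\le t$ and $b\in\{0,1\}$. For $z\in\{0,1\}^t$, let $\varphi_z=f_{t,z_t}\circ\cdots\circ f_{1,z_1}$.

If $z\ne z'$, some $f_{j,b}$ occurs exactly once in $\varphi_{z'}^{-1}\circ\varphi_z$, so this permutation is uniform. It has at least $2t$ fixed points with probability at most $1/(2t)!\le2^{1-2t}$. There are fewer than $2^{2t-1}$ pairs $\{z,z'\}$. We can therefore fix the $f_{j,b}$ so that
$$\varphi_z\text{ and }\varphi_{z'}\text{ agree on fewer than }2t\text{ points whenever }z\ne z'. \tag{2}$$

*The targets.* Let $\lambda=2\log r+2t$. For $1\le g\le G$ and $1\le j\le\lambda$, fix distinct binary codes $\langle g,j\rangle$ of length $\kappa=\lceil\log(G\lambda)\rceil$. Given $x,y\in\{0,1\}^{\log r}$ and $z,z'\in\{0,1\}^t$, let the *data bits* $b_1\cdots b_\lambda$ be the concatenation of $x$, $z$, the reversal of $z'$, and $y$. Define the *well-formed* word
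$$W(g;x,z;y,z')=\#\langle g,1\rangle b_1\;\#\langle g,2\rangle b_2\cdots\#\langle g,\lambda\rangle b_\lambda .$$
A *secret* $\pi$ consists of injections $\pi_g:\{0,1\}^{\log r}\to\{1,\dots,2r\}$, one for each $g$. The language $L_\pi$ consists of the well-formed words satisfying
$$\varphi_z(\pi_g(x))=\varphi_{z'}(\pi_g(y)).$$

*Size and width.* A DFA for $L_\pi$ stores a *window* and a *register*. The window is the last $2(\kappa+2)$ letters read, or the whole input if that is shorter. A full window contains a complete segment $\#\langle g,j\rangle b_j$. The window thus determines the position in the word, the value of $g$ once it has been read, and the letters that may follow in a well-formed word.

The register takes at most $2r$ values at each position. It first collects $x$ and replaces it by $\pi_g(x)$. It then applies $\varphi_z$ and $\varphi_{z'}^{-1}$, one factor per data bit. Next it replaces its value by the preimage under $\pi_g$, and finally it compares that preimage with $y$ bit by bit. A transition is absent if the format is violated, the preimage does not exist, or a comparison fails.

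A window is determined by $g$, the position and at most two data bits. So the DFA has at most $1+8rG\lambda(\kappa+2)$ states. Since $\lambda,\kappa=\mathcal O(\log s)$, this is at most $n$ for a suitable $C$. The words with a given window form a co-lex interval, and different windows give disjoint intervals. Incomparable states therefore have the same window, and the width is at most $2r\le p$.

*The teacher.* Choose $\pi$ uniformly at random, and call the $Gr$ values $\pi_g(x)$ *variables*. All are initially hidden. The teacher will disclose some of them, which can only help the learner.

The word $W(g;x,z;y,z')$ *involves* the variables $\pi_g(x)$ and $\pi_g(y)$. It is *open* if $(x,z)\ne(y,z')$ and it involves a hidden variable. The disclosed values determine the label of every word that is not open.

To *test* an open word, the teacher announces whether it belongs to $L_\pi$ (a *hit*) or not (a *miss*). After a hit, it discloses the variables involved. It also discloses every variable that has now been involved in $\Lambda$ tests. A membership query is answered by a test if the word is open, and directly otherwise.

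On an equivalence query $\mathcal A$, the teacher takes the first hidden variable $\pi_g(x)$. Since $2^t>s+1$, there are $z\ne z'$ such that the prefixes encoding $g,x,z$ and $g,x,z'$ lead $\mathcal A$ to the same state, or are both unreadable. The teacher takes the first such pair. Then $\mathcal A$ gives the same verdict on
$$w=W(g;x,z;x,z)\in L_\pi\qquad\text{and}\qquad w'=W(g;x,z';x,z).$$
If $\mathcal A$ rejects both, the teacher returns $w$. Otherwise it tests $w'$. After a miss it returns $w'$, and after a hit it starts again with the next hidden variable. Once no variable is hidden, it returns a shortest counterexample if there is one, and *yes* otherwise.

All answers are correct, each query causes at most one miss, and *yes* is given only after all variables are disclosed.

*The probability of a hit.* Condition on the learner's coins and on the history before a test. The secret is then uniform among those consistent with the disclosed values and the earlier test outcomes. Let $X$ be a hidden variable involved in the test, and condition also on all other variables.

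Any tested word involving $X$ belongs to $L_\pi$ for at most $2t$ values of $X$. Indeed, at most one value works if $x\ne y$, and (2) applies if $x=y$. The variable $X$ was involved in fewer than $\Lambda$ earlier tests, all of them misses. Injectivity excludes at most $r-1$ further values. So $X$ is uniform on at least
$$2r-(r-1)-2t\Lambda\ge r/2$$
values, and the test hits with probability at most $4t/r\le1/\Lambda$.

*Counting.* We may assume that the learner terminates with probability one. Let $N\le Gr\Lambda$ be the number of tests and $H$ the number of hits. The previous step gives $\mathbb E[H]\le\mathbb E[N]/\Lambda$. All variables are disclosed and each test involves at most two, so $Gr\le2H+2N/\Lambda$. Hence $\mathbb E[N]\ge Gr\Lambda/4$. The expected number of queries is at least
$$\mathbb E[N-H]\ge\frac{Gr(\Lambda-1)}4=\Omega\Big(\frac{n}{\log^2s}\cdot\frac{p}{\log s}\Big).$$
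Some fixed secret attains this bound. □

**Corollary 12.** *Fix $d>1$, let $n$ be large enough and let $1\le p\le n$. Consider the DFAs over $\{0,1,\#\}$ with at most $n$ states and width at most $p$, and allow as hypotheses the DFAs with at most $n^d$ states. This class can be learned with $\mathcal O(pn+n\log(n+\ell))$ queries. Every learner needs $\Omega(pn/\log^5n)$ expected queries on some target and teacher.*

*Proof.* The upper bound is Theorem 6 with $K=4p$ and $m\le3n$.

For the lower bound, put $s=\lfloor n^d\rfloor$. If $p$ is in the range of Theorem 11, apply that theorem. If $p$ is above the range, apply it with width $\lfloor\gamma n/\log^2s\rfloor$, which gives $\Omega(n^2/\log^5n)$.

If $p$ is below the range, it suffices to prove a bound $\Omega(n)$. Let $h=\lfloor\log(n+1)\rfloor-1$ and choose $L\subseteq\{0,1\}^h$ uniformly at random. The complete binary tree of depth $h$, with suitable final states, accepts $L$. It has width one and at most $n$ states. On an equivalence query, the teacher discloses the unknown labels of words of length $h$, in a fixed order, until it meets a counterexample. Given any history, a query of either kind discloses at most two new labels in expectation. All $2^h$ labels are disclosed before the answer *yes*. So the expected number of queries is at least $2^{h-1}=\Omega(n)$. □

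## 7. Conclusions

A DFA with $m$ transitions and width $p$ can be learned from a standard teacher with $\mathcal O(pm\log(m+\ell))$ queries. Over three letters and with DFA hypotheses of polynomial size, this is optimal up to polylogarithmic factors at every width. For Wheeler languages, the almost linear bound can be met without leaving the class of Wheeler automata.

We leave two questions open. The first is whether the bound of Theorem 7 can be met for $p>1$ with hypotheses of width $\mathcal O(p)$. The second is whether a learner that does not know $p$ can match the bound $\mathcal O(pm+m\log(m+\ell))$ given by Theorem 6.

## Declaration on Generative AI

This paper, including its proofs, was produced by a generative AI system.
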